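# Approximation Algorithms for the Traveling Salesman Problem with Both Distance and Bend Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The time a machine needs to visit n points in the plane depends on how far it travels and on how often it turns. Stein and Wagner gave approximation algorithms for the number of bends alone, and named the combination of the two as the more general problem to be understood. We study this problem. The cost of a tour is its length plus λ times its number of bends, where λ ≥ 0 is part of the input.

For every fixed ε > 0 we give polynomial-time algorithms with the following guarantees. When all segments must be horizontal or vertical, we find a tour of cost at most (1+ε)(L + 2λB), where L and B are the length and the number of bends of any such tour. One algorithm thus matches, up to ε, both the approximation schemes for length and the factor 2 of Stein and Wagner for bends. Given budgets L and B that some such tour meets, we also find a tour of length at most (1+ε)L with at most (4+ε)B bends.

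If no two points share a coordinate, both bend factors drop to 1+ε, and we obtain an approximation scheme. We obtain the same scheme for segments of arbitrary direction if no three points are collinear. For arbitrary directions and at most z collinear points, the ratio is O(log z).

## 1 Introduction

The traveling salesman problem measures a tour by its length. For points in the plane the problem is NP-hard [13, 16], and it has a polynomial-time approximation scheme (PTAS) [4, 14]. Length is a poor measure of time, however, for a robot or a heavy vehicle that must stop in order to turn.

Stein and Wagner [19] studied the opposite extreme, in which only bends are counted. They gave three algorithms:

- an O(log z)-approximation, where z is the largest number of collinear points;
- a 2-approximation for rectilinear tours;
- a rectilinear tour within two bends of optimal when no two points share a coordinate.

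They presented these as a first step toward the problem in which distance and turns both take time. Later work on counting bends includes hardness results [3, 10, 20], bounds in higher dimensions [6], and a bound of n/2 + O(n/log n) segments for any n points [9].

Combined objectives are well understood for paths between two points [15, 21]. Less is known for tours. Arkin et al. [2] gave a PTAS for length plus turn cost when the tour must cover the pixels of an orthogonal polygon. Its running time is exponential in the ratio of the turn cost to the pixel size, so it is polynomial only when a bend is worth a bounded number of steps. Fekete and Krupke [12] allow arbitrary turn costs, in grid graphs and in instances where each point is crossed in one of a constant number of directions. They obtain constant factors by rounding a linear program, and their factors for tours are 6 or more. Charging a turn in proportion to its angle leads to a different problem [1].

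In this paper we show that adding distance to the objective costs almost nothing in the approximation ratio. The points are arbitrary, there are no obstacles, and the price λ of a bend is part of the input. For rectilinear tours we find a tour of cost at most

(1+ε)(L + 2λB)

for every competing tour of length L with B bends (Theorem 4.4). For λ = 0 this is a PTAS for length. For large λ it is the ratio of Stein and Wagner, up to ε. In particular, no smaller constant can replace the 2 without improving their ratio for bends alone.

We also treat the two criteria separately. If some rectilinear tour has length at most L and at most B bends, we find one of length at most (1+ε)L with at most (4+ε)B bends (Theorem 4.6). The factor on the bends stays bounded as the factor on the length tends to 1. The usual conversion from weighted sums to budgets would give only O(B/ε) bends.

For arbitrary directions we obtain the ratio O(log z) (Theorem 5.1). Finally, suppose the points are in general position, meaning distinct coordinates for rectilinear tours and no three collinear points for arbitrary directions. Then we approximate both criteria within 1+ε simultaneously, and the combined cost has a PTAS (Theorem 6.2).

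All of these algorithms rest on one reduction. We scale the plane so that a bend is worth one unit of length, and cut it into cells of side O(1/ε). Between cells, extra bends are cheap compared with the distance traveled, and we adapt Arora's dynamic program [4]. The difficulty is that one cell may hold any number of points and any number of pieces of the tour. If the tour makes few bends in a cell, we find its pieces exactly. If it makes many, then its bends pay for connecting everything in the cell, and only a covering problem remains.

For rectilinear tours this covering problem has an integral linear program, which extends the bipartite vertex cover formulation of [19]. To respect a budget on bends, we sweep a line across the cell and use one optimal cover on each side of it. Interpolating between two Lagrangian optima is a known idea [7, 18]. Here the geometry bounds the loss, because the sweep cuts only segments of the cover that has fewer of them.

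We do not prove that the factors 2 and 4 are optimal. Our running times are polynomial for fixed ε, with exponents that depend on ε.

## 2 Preliminaries

In this section we define the problems and give a lemma for assembling a tour from pieces. The input is a set P of n ≥ 2 points with rational coordinates.

**Definition 2.1 (Chain, Tour)** *A* chain *is a sequence of closed segments, called* links*, each beginning where the previous one ends. In the* Euclidean model *the links are arbitrary. In the* rectilinear model *they are alternately horizontal and vertical. A* tour *is a cyclic sequence of links with the same properties. Its number of* bends *is its number of links. It is a tour of P if every point of P lies on a link.*

As in [19], a tour may cross itself and may turn away from the input points. Links of length zero are allowed, so a reversal of direction counts as two bends in the rectilinear model. We write len(T) and bends(T) for the length and the number of bends of T.

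**Definition 2.2 (Distance and Bends TSP (DBTSP))**
**Given:** *A point set P and a rational λ ≥ 0.*
**Find:** *A tour T of P minimizing* cost(T) = len(T) + λ·bends(T).

**Definition 2.3 (Budgeted DBTSP)**
**Given:** *A point set P, a rational L and an integer B.*
**Find:** *A tour of P with length at most L and at most B bends, assuming that one exists.*

We write □DBTSP for the rectilinear versions.

**Definition 2.4 (General position)** *In the rectilinear model, P is in general position if no two of its points share a coordinate. In the Euclidean model, P is in general position if no three of its points are collinear.*

Throughout, k is a sufficiently large power of two with k = Θ(1/ε). The notation O(·) hides absolute constants only, and "polynomial" means polynomial for fixed k. In the Euclidean model, output coordinates are real algebraic numbers whose degree is bounded in terms of k.

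Let X be a finite multiset of chains. Its *size* is its number of links plus five times its number of chains. Its *odd set* is the set of points at which an odd number of chain ends lie.

**Lemma 2.5 (Splicing Lemma)** *If X has a connected union and an empty odd set, then we can construct a tour with the same union, the same length, and at most size(X) bends.*

*Proof.* Two chains with a common end can be concatenated by inserting at most one link of length zero, which preserves alternation in the rectilinear model. View the c chains of X as the edges of a multigraph on their ends. All degrees are even, so the edges split into at most c closed trails. These become tours at the price of at most c new links.

While two or more tours remain, some two of them meet, since the union is connected. Cut both at a common point and concatenate them. This adds at most four links and happens fewer than c times. □

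## 3 A reduction to cells of constant size

In this section we reduce both problems to a covering problem inside a k × k square, which we call a *cell*. We work in units in which a bend is comparable to one unit of length. The scaling is carried out in Theorem 3.9.

**Definition 3.1 (Cell algorithm)** *A cell algorithm receives the input points in a cell and returns a list in polynomial time. Each entry is a family of at most f(k) chains that lie in the cell, have rational vertices, and cover these points. Here f is a function of k alone.*

*The following conditions refer to all ℓ and b such that the points can be covered by at most b links of total length at most ℓ. In them, ℓ′ and b′ denote the length and the number of links of an entry.*

- *The algorithm has* cost guarantee (α, β)*, where 1 ≤ α ≤ β ≤ 2α, if some entry satisfies*

  ℓ′ + b′ ≤ (1 + O(1/k))(αℓ + βb) + f(k).

- *The algorithm has* budget guarantee γ*, where 1 ≤ γ ≤ 4, if some entry satisfies*

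  ℓ′ ≤ ℓ + O(b/k) + f(k) and b′ ≤ γb + O(b/k) + f(k).

### 3.1 Portals and Signatures

Let N be a positive integer that bounds the length of the tours we compete with. Fix p₀ ∈ P and translate it to (1/2, 1/2). We assume P ⊆ [−N, N]², since otherwise no tour has length at most N. Let d ≥ 1 be the least integer with M = 2^(d−1)·k > 2N. Let μ be the least power of two with μ ≥ kd.

A *shift* is a pair (s₁, s₂) ∈ {0, …, M−1}². It determines a *root* square of side 2M with lower left corner (−N−s₁, −N−s₂). The root contains [−N, N]².

We split the root recursively into four *children* until we reach cells. A square of *level* j has side 2^j·k, so cells have level 0 and the root has level d. A square *owns* its points other than those on its top and right sides. From now on, coordinates are measured from the lower left corner of the root.

Put g_j = max(1, 2^j·k/μ). For j < d, the *portals* of a square of level j are its boundary points whose coordinates are both multiples of g_j. There are at most 4μ of them, and a cell has exactly 4k. The root has no portals.

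**Definition 3.2 (Signature)** *A signature of a square S is a pair (π, U). Here U is a set of portals of S, and π is a family of disjoint nonempty sets, called* blocks*. The elements of the blocks are portals of S and, if S owns it, the point p₀, which must then occur in a block. No two blocks may contain portals u, u′ and v, v′, respectively, that appear in the order u, v, u′, v′ around S.*

There are at most 4^t noncrossing partitions of t points. Hence a square has 2^O(μ) signatures. This is polynomial in N, because μ = O(k log(2N)).

**Definition 3.3 (Patch)** *A patch for S is a multiset of chains in S that covers the points of P owned by S. It* realizes *the signature (π, U) if*

1. *its odd set is U;*
2. *each block lies in one connected component of its union;*
3. *each connected component of its union contains an element of a block.*

The root has the single signature ({{p₀}}, ∅). By Lemma 2.5, any patch that realizes it yields a tour of P.

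We next describe how signatures combine. Let S have level j ≥ 1. A *connector* of S is a single link on the boundary of S that joins two consecutive portals of a child. It has length g_(j−1). A *gluing* at S consists of a signature for each child and a multiset of connectors, each used at most twice.

Given a gluing, let G be the graph whose vertices are the elements of the blocks and the ends of the connectors. In G each block is a clique and each connector is an edge. Let U be the symmetric difference of the children's odd sets and the odd set of the connectors.

The gluing is *valid* if U consists of portals of S and every component of G contains a portal of S or p₀. Its *result* is (π, U), where π has one block for each component of G. This block consists of the vertices of the component that are portals of S or equal to p₀.

**Lemma 3.4** *The result of a valid gluing is a signature of S. If four patches realize the signatures of the children, then these patches and the connectors together realize the result.*

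*Proof.* Ignore p₀, and draw each block of a child as a tree inside that child, meeting its boundary only at the portals of the block. Since the blocks do not cross, the trees within one child can be chosen disjoint. Together with the connectors, they form a drawing in S in which distinct components of G are disjoint. Disjoint path-connected subsets of a square cannot interleave on its boundary. Hence the result is a signature.

The combined patch has odd set U. Each component of G lies in one component of the union, which gives condition 2. Each component of the union contains a vertex of G, and therefore a whole component of G. Validity then gives condition 3. □

### 3.2 The relationship between tours and gluings

We show that, for some shift, a given tour is described by valid gluings at little extra cost. The averaging argument follows Arora [4]. We must also account for the added bends.

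**Lemma 3.5** *Let T be a tour of P with length L ≤ N and with B ≥ k bends, and put Δ = (L+B)/k. For some shift, we can assign a signature to every square so that the following hold.*

1. *The signature of each cell Q is realized by a patch X_Q, where*

   Σ len(X_Q) ≤ L + O(Δ) and Σ size(X_Q) ≤ B + O(Δ).

2. *The signature of every other square is the result of a valid gluing of the signatures of its children. All the connectors used have total length O(Δ) and total size O(Δ).*

*Proof.* The tour stays within distance N/2 of p₀, so it lies in the root. As a point moves along T, the cell that owns it changes finitely often. Call each change a *crossing*. It is a *j-crossing* if the owning square of level j changes too. Let r_j be the number of j-crossings, so that r₀ counts all crossings and r_d = 0.

Choose the shift uniformly at random. A link whose horizontal extent is a meets at most a+1 vertical lines with integer coordinate. For j < d, each of these lines separates squares of level j with probability at most 1/(2^j·k). The same holds for horizontal lines. Therefore

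E[r_j] ≤ 2(L+B)/(2^j·k) = 2^(1−j)·Δ. (1)

For a j-crossing at a point c, obtain c^(j) by rounding both coordinates of c down to multiples of g_j. The point c is on the boundary of both squares of level j involved. One of its coordinates is a multiple of 2^j·k and is not changed by the rounding. Hence c^(j) is a portal of both squares.

If j ≥ 1, then c^(j−1) and c^(j) either coincide or are the ends of a connector of both squares. The second case occurs only if g_j > g_(j−1), and then the connector has length 2^(j−1)·k/μ.

*The cells.* Cut T at every crossing. Extend both chains that end at a crossing c along the cell boundary to c^(0). Let X_Q consist of the resulting chains in Q. If there is no crossing, T itself is the only chain.

For each component of the union of X_Q, form a block from the portals at which its chains were made to end, together with p₀ if the component contains it. With the odd set of X_Q, these blocks form a signature that X_Q realizes. The patches have total length at most L + 2r₀ and total size at most B + 5 + O(r₀). Note that 5 = O(Δ), since B ≥ k.

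*The gluings.* Consider a square S of level j ≥ 1. For each j-crossing c at which T enters or leaves S, take the connector from c^(j−1) to c^(j), if these points differ. While a connector occurs three or more times, delete two copies. This changes neither G nor the odd set.

A *visit* to a square S of level j is a maximal stretch of T owned by S. Its *terminals* are the points c^(j) for the crossings c at its two ends. If T never leaves S, then T is a single visit with no terminals. The *marks* of a visit are its terminals, together with p₀ if the visit passes through p₀. Every visit has a mark.

We prove by induction on j that the gluings are valid and that the signature of S has three properties:

(i) the marks of each visit lie in one block;
(ii) each block contains the marks of some visit;
(iii) U consists of the portals that occur an odd number of times as terminals.

These hold for cells by construction. A visit to a larger square S is a sequence of visits to its children, in which consecutive visits share a terminal. The first and last terminals of the sequence are equal, or joined by connectors, to the terminals of the whole visit. By (i) for the children, all these marks lie in one component of G.

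By (ii) for the children, every block lies in a component obtained in this way, and so does every connector. Thus every component of G contains a mark of a visit to S, which is a portal of S or p₀. In the symmetric difference defining U, the shared terminals cancel in pairs, and each connector moves a terminal from c^(j−1) to c^(j). This proves validity and (i)–(iii).

*The cost.* There are at most 2·Σ_(j≥1) r_j connectors, each of size 6. Their total length is at most Σ_(1≤j<d) r_j·2^j·k/μ. By (1) and μ ≥ kd, both quantities have expectation O(Δ), and so does r₀. For some shift the sum of these three nonnegative quantities is O(Δ). □

### 3.3 Menus

For each cell and signature we now compute a list of patches, one of which can replace X_Q.

We use the following result [5]. Fix the number of variables and the degree. Given a Boolean combination of polynomial inequalities with rational coefficients, one can decide in polynomial time whether it has a real solution. One can also compute a solution whose coordinates are algebraic numbers of bounded degree.

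**Lemma 3.6** *Fix K. Given a cell, a signature, a rational ℓ and an integer s ≤ K, we can find in polynomial time a patch of length at most ℓ and size at most s that realizes the signature, if one exists. The same holds for tours of P with length at most ℓ and at most s bends.*

*Proof.* Try every choice of the number of chains, the number of links in each, and, in the rectilinear model, their orientations. Introduce variables for the vertices, for the length of each link, and for a possible common point of each pair of links. There are O(K²) variables.

The length bound, containment in the cell, and the statement that a given point lies on a given link are all expressed by polynomials of degree at most two. Covering the input points is a conjunction of at most n disjunctions of such statements.

Condition 1 of Definition 3.3 is a Boolean combination of equalities among chain ends and portals. Conditions 2 and 3 are monotone Boolean combinations, of bounded size, of the statements "these two links meet" and "this element of a block lies on this link". So [5] applies. Tours are handled in the same way. □

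In the rectilinear model all these conditions are linear, so the solution can be taken to be rational.

To avoid comparing sums of algebraic numbers, we store with each patch a rational upper bound on its length, called its *recorded length*. For a patch from Lemma 3.6 this is the bound ℓ. For any other patch, we round the length of each link up to a multiple of 1/k. When patches are combined, recorded lengths are added.

**Lemma 3.7** *Suppose we have a cell algorithm. For each cell and signature, we can compute in polynomial time a list of patches that realize the signature, called its* menu*, with the following property. If a patch of length ℓ and size b realizes the signature, then some patch on the menu has recorded length ℓ′ and size b′ that satisfy the guarantee of the cell algorithm without the terms f(k).*

*Proof.* Let the signature be (π, U). If π is nonempty and |U| is even, we turn each entry returned by the cell algorithm into a patch as follows.

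- Extend both ends of each chain to one fixed corner of the cell, using at most three links per end.
- Add a closed chain that runs around the boundary of the cell.
- Pair up the points of U, and join each pair by a chain of two links.

The union is connected, and it contains all portals and all input points of the cell. Its odd set is U. So this patch realizes (π, U), and we put it on the menu. Its length and size exceed the length and the number of links of the entry by at most some integer f′(k). We take f′(k) ≥ f(k).

Let K = k·f′(k). Also put on the menu the patches found by Lemma 3.6 for all s ≤ K and all length bounds that are multiples of 1/k in [0, 2kK].

Now let a patch of length ℓ and size b realize the signature. If b ≤ K, then ℓ ≤ 2kK. The menu then contains a patch with b′ ≤ b and ℓ′ ≤ ℓ + b/k, which satisfies either kind of guarantee.

If b > K, the patch is nonempty, so π is nonempty, and |U| is even because every chain has two ends. Its links cover the points of the cell, so the guarantee of the cell algorithm applies with ℓ and b. All additive terms are O(f′(k)) = O(b/k). Rounding the lengths adds at most b′/k. Both errors are absorbed by the terms that depend on 1/k. □

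### 3.4 The Algorithm

The algorithm appears in Figure 1. For each square, signature and size, it keeps a patch of least recorded length among those it has built.

```
Function Find-Tours(P, k, N)
    for all s < k and all multiples ℓ of 1/k in [0, N]
        add to List a tour with at most s bends and length at most ℓ,
            if one exists                                  // Lemma 3.6
    for all shifts
        for all cells Q and all signatures σ of Q
            fill Table[Q, σ, ·] from the menu of Q and σ   // Lemma 3.7
        for all other squares S, in order of increasing level
            for all valid gluings at S, with result σ
                for all choices of one table entry for each child
                    let X be these four patches and the connectors
                    keep X as Table[S, σ, size(X)] if it is shorter
        splice each entry of the root into a tour and add it to List
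    return List
```

**Figure 1:** The reduction to a cell algorithm.

The numbers of shifts, squares and gluings are polynomial in N. The sizes that occur are polynomially bounded. Hence the running time is polynomial in N and the input size. By Lemmas 3.4 and 2.5, every tour on the list is a tour of P.

**Lemma 3.8** *Let T be a tour of P with length L ≤ N and with B bends. The list contains a tour with recorded length L′ and with B′ bends such that*

- *under a cost guarantee (α, β):* L′ + B′ ≤ (1 + O(1/k))(αL + βB);
- *under a budget guarantee γ:* L′ ≤ L + O((L+B)/k) and B′ ≤ γB + O((L+B)/k).

*Proof.* If B < k, the first loop finds a tour with B′ ≤ B and L′ ≤ L + 1/k.

Otherwise, take the shift and the gluings of Lemma 3.5. Replace each X_Q by the patch from its menu given by Lemma 3.7. The validity and the result of a gluing depend only on signatures and connectors. By induction on the level, the table of the root therefore contains a patch of the same size as this combination and of no greater recorded length.

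Sum the guarantees over the cells, add the connectors, and apply Lemma 2.5. In the first case, the error O(β(L+B)/k) is O((αL + βB)/k), because β ≤ 2α. □

**Theorem 3.9 (Reduction Theorem)** *Fix ε > 0 and either model. Consider a class of point sets that is closed under translation, scaling and taking subsets.*

*(a) A cell algorithm for this class with cost guarantee (α, β) yields a polynomial-time algorithm for DBTSP. Its output has cost at most* (1+ε)(α·len(T) + βλ·bends(T)) *for every tour T of P.*

*(b) A cell algorithm for this class with budget guarantee γ yields a polynomial-time algorithm for Budgeted DBTSP. Its output has length at most (1+ε)L and at most (γ+ε)B bends.*

*Proof.* We can join the points of P in any cyclic order using straight links, or in the rectilinear model using one horizontal and one vertical link per step. The resulting tour has at most 2n bends. If we use the order in which T visits the points, it is no longer than T. So we may assume that the competing tour has at most 2n bends.

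(a) Let L = len(T) and B = bends(T). Let D be the longer side of the bounding box of P, so L ≥ 2D. Put λ′ = max(λ, D/(kn)). Then (λ′ − λ)B ≤ L/k. Since β ≤ 2α, it suffices to prove the bound with λ′ in place of λ and with 1 + O(1/k) in place of 1+ε.

Scale so that λ′ = 1. Then D ≤ kn. Put N = 4kn². A tour T₀ that joins the points in an arbitrary order has length at most 2kn², which we take as its recorded length. Its cost is at most N.

Among T₀ and the tours returned by Find-Tours(P, k, N), output one that minimizes recorded length plus bends. If L > N, then T₀ already meets the bound. Otherwise Lemma 3.8 applies.

(b) Replace B by min(B, 2n), and scale so that L = B. Run Find-Tours(P, k, B). By Lemma 3.8, the list contains a tour with recorded length at most (1 + O(1/k))L and with at most (γ + O(1/k))B bends. □

## 4 A (2+ε)-approximation algorithm for □DBTSP

In this section we construct cell algorithms for the rectilinear model. We first cover the points by segments, and then join the segments into a bounded number of chains.

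### 4.1 The equivalence of Segment Cover and a linear program

Let R be the set of the m input points in a cell. A *segment cover* is a family of horizontal and vertical segments, possibly of length zero, that covers R. A *gap* is a segment between two points of R that are consecutive on a horizontal or vertical line.

We use variables h_p and v_p for each p ∈ R, and u_e for each gap e. They indicate that p is covered horizontally, that p is covered vertically, and that e is used. Let Π be the set of vectors with entries in [0,1] that satisfy

- h_p + v_p ≥ 1 for each p ∈ R;
- u_e ≤ h_p for each horizontal gap e and each end p of e;
- u_e ≤ v_p for each vertical gap e and each end p of e.

For w ∈ Π, define

len(w) = Σ_e |e|·u_e and cnt(w) = Σ_p (h_p + v_p) − Σ_e u_e.

The important feature is that the number of segments, like the length, is a linear function.

**Lemma 4.1** *Every integral w ∈ Π gives a segment cover with cnt(w) segments and length len(w). Conversely, a segment cover with b segments and length ℓ gives an integral w ∈ Π with cnt(w) ≤ b and len(w) ≤ ℓ.*

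*Proof.* On each horizontal line, the points with h_p = 1 and the gaps with u_e = 1 form a disjoint union of paths. The number of paths is the number of these points minus the number of these gaps. Take each path as a segment, and treat vertical lines in the same way.

Conversely, set a variable to 1 when its point or gap is contained in the union of the segments of its orientation. Distinct paths on a line then lie in distinct components of that union. □

Call the h_p and the variables of horizontal gaps the *horizontal* variables, and call the others *vertical*. Two vectors are *nested* if one of them is at least the other in every horizontal variable and at most the other in every vertical variable. The next lemma is the usual threshold rounding for closure problems; compare [17].

**Lemma 4.2** *Every w ∈ Π is a convex combination of pairwise nested integral points of Π, which can be computed in polynomial time.*

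*Proof.* For θ ∈ (0,1), round a horizontal variable to 1 if it is at least θ, and a vertical variable to 1 if it exceeds 1−θ. Round all other variables to 0.

If h_p < θ, then v_p > 1−θ, so the first constraint is preserved. The other constraints are preserved by monotonicity. The rounded vectors are nested, there are O(m) of them, and their average over a uniformly random θ is w. □

### 4.2 The relationship between □DBTSP and Segment Cover

Stein and Wagner join parallel lines by a zigzag that crosses the whole bounding box. To preserve length, we use a separate zigzag for each group of nearly identical segments. Divide the cell into k⁴ *subsquares* of side 1/k, and assign each boundary point to one subsquare that contains it.

**Lemma 4.3** *In either model, r links in a cell with total length ℓ can be covered by at most 2k⁸ chains in the cell. These chains have at most 2r links and total length at most ℓ + 2r/k.*

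*Proof.* Direct each link from left to right, or upward if it is vertical. Group the links by the pair of subsquares that contain their first and last points. In the rectilinear model, also separate horizontal links from vertical ones.

Traverse the links of each group alternately forward and backward. At each junction we must join two points of one subsquare. In the Euclidean model one link of length at most √2/k does this.

In the rectilinear model, suppose the group is horizontal. Lengthen one of the two links by at most 1/k so that their ends have the same x-coordinate. Then insert a vertical link of length at most 1/k. Vertical groups are symmetric. □

**Theorem 4.4** *For every fixed ε > 0 there is a polynomial-time algorithm for □DBTSP whose output has cost at most*

(1+ε)(len(T) + 2λ·bends(T))

*for every rectilinear tour T of P. In particular, □DBTSP has a (2+ε)-approximation algorithm for every fixed ε > 0.*

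*Proof.* In a cell, minimize len + 2·cnt over Π. By Lemma 4.2 we can find an integral optimum. Let W be its value and r ≤ W/2 its number of segments.

If b links of total length ℓ cover the points, then W ≤ ℓ + 2b by Lemma 4.1. Lemma 4.3 gives chains with

ℓ′ + b′ ≤ W + 2r/k ≤ (1 + 1/k)(ℓ + 2b).

This is a cost guarantee (1, 2). Apply Theorem 3.9(a). □

### 4.3 A budget on the number of bends

Adding the constraint cnt ≤ b to Π destroys integrality. We show that the length of the fractional optimum can still be attained, with about twice as many segments.

**Lemma 4.5 (Sweeping Lemma)** *Suppose R has a segment cover with at most b segments. In polynomial time we can find a segment cover with at most 2b + 4 segments that is no longer than any segment cover with at most b segments.*

*Proof.* Let w* minimize len over the points of Π with cnt ≤ b, and put ℓ* = len(w*). By Lemma 4.1, it suffices to find an integral point of Π with len ≤ ℓ* and cnt ≤ 2b + 4.

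By linear programming duality, there is an η ≥ 0 with the following properties. The function Φ = len + η·cnt has minimum Φ* = ℓ* + ηb over Π, and this minimum is attained at w*. Moreover, cnt(w*) = b if η > 0.

Decompose w* by Lemma 4.2. Every vector that has positive weight in the decomposition minimizes Φ. One of them, w, has cnt(w) ≤ b. If η = 0, then len(w) = ℓ* and we are done.

Otherwise one of them, w′, has cnt(w′) ≥ b, and hence len(w′) ≤ ℓ*. If cnt(w′) ≤ 2b we are done, so assume cnt(w′) ≥ 2b + 1. The vectors w and w′ are nested. Exchanging the axes if necessary, we may assume that w ≥ w′ in every horizontal variable.

Order R by x-coordinate, breaking ties by y-coordinate, and let R_i consist of the first i points. Call a gap *split* if exactly one of its ends is in R_i. Define a vector w_i as follows.

- On the points of R_i and the gaps with both ends in R_i, it agrees with w′.
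- On the other points and the gaps with no end in R_i, it agrees with w.
- On a split gap, it is the minimum of w and w′.

Define w̄_i in the same way, with the roles of w and w′ exchanged. Both vectors are integral points of Π, and w₀ = w and w_m = w′.

The sum w_i + w̄_i equals w + w′, except on split gaps where w and w′ differ. On such a gap the sum is 0 instead of 1, which raises Φ by η − |e| ≤ η.

We count these gaps. At most one vertical gap is split. Each horizontal line contains at most one split gap. If w and w′ differ on a horizontal gap, then that gap is used by w, because w ≥ w′ there. So the horizontal gaps in question lie in distinct segments of w, and there are at most cnt(w) ≤ b of them. Therefore

Φ(w_i) + Φ(w̄_i) ≤ 2Φ* + η(b+1).

Since Φ(w̄_i) ≥ Φ*, we obtain, for every i,

len(w_i) + η·cnt(w_i) ≤ ℓ* + η(2b+1). (2)

Passing from w_i to w_(i+1) changes only the variables of one point p and of the gaps at p. For an integral point of Π, the quantity h_p minus the variables of the horizontal gaps at p lies in [−1, 1]. The same holds for the vertical variables. Hence cnt changes by at most 4 in each step.

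Take the first i with cnt(w_i) ≥ 2b + 1. Then cnt(w_i) ≤ 2b + 4, and (2) gives len(w_i) ≤ ℓ*. The algorithm finds a suitable vector by trying all pairs from the decomposition, both axes, and all i. □

**Theorem 4.6** *Fix ε > 0. Given P, L and B such that P has a rectilinear tour of length at most L with at most B bends, we can find in polynomial time a rectilinear tour of length at most (1+ε)L with at most (4+ε)B bends.*

*Proof.* In a cell with m ≥ 1 points, run the algorithm of Lemma 4.5 for b = 1, …, m, and apply Lemma 4.3 to each cover found. Larger values of b are not needed, since m segments of length zero cover the points.

Suppose b links of total length ℓ cover the points. Then some entry has at most 4b + 8 links and length at most ℓ + (4b+8)/k. This is a budget guarantee 4. Apply Theorem 3.9(b). □

## 5 An approximation algorithm for DBTSP

We now allow arbitrary directions. The covering problem in a cell becomes an instance of weighted set cover. The greedy algorithm approximates it within H_z = 1 + 1/2 + … + 1/z when every set has at most z elements [8].

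**Theorem 5.1** *Fix ε > 0. In the Euclidean model, if at most z points of P are collinear, we can find in polynomial time a tour of cost at most*

(1+ε)·H_z·(len(T) + 2λ·bends(T))

*for every tour T of P. In particular, DBTSP has an O(log z)-approximation algorithm.*

*Proof.* In a cell, consider all segments whose ends are input points, including those of length zero. Give each the weight 2 plus its length rounded up to a multiple of 1/k. Run the greedy algorithm, and let W be the weight of its cover.

Any link that contains input points of the cell can be shortened to one of these segments without losing any of those points. So if b links of total length ℓ cover the points, then W ≤ H_z(ℓ + 2b + b/k).

Lemma 4.3 gives chains with ℓ′ + b′ ≤ (1 + 1/k)W. This is a cost guarantee (H_z, 2H_z). Apply Theorem 3.9(a). □

## 6 An approximation scheme for points in general position

For points in general position we can avoid the factor 2 caused by the zigzags. Put t = 1 in the rectilinear model and t = 2 in the Euclidean model, so that a link covers at most t points. We show that a crowded subsquare can be covered at almost this rate without leaving the subsquare.

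The staircases below are those of [19]. The use of convex chains is due to Dumitrescu, Gerbner, Keszegh and Tóth [9].

We need two theorems of Erdős and Szekeres [11], which hold for every s. First, every sufficiently large point set with distinct x-coordinates and distinct y-coordinates contains s points that are monotone in y when ordered by x. Second, every sufficiently large point set with distinct x-coordinates and no three points collinear contains s points whose successive slopes are increasing or decreasing.

**Lemma 6.1** *There is a number F(k) such that any F(k) points in general position include 2k points that can be covered by a chain of 2k/t links inside their bounding box.*

*Proof.* In the rectilinear model, take 2k monotone points p₁, …, p_(2k), ordered by x-coordinate. Draw a horizontal line through each odd-numbered point and a vertical line through each even-numbered point. Start at p₁, follow these lines in order, turning where consecutive lines meet, and stop at p_(2k). This is a monotone staircase with 2k links that covers the points.

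In the Euclidean model, each point shares a coordinate with at most two others. So we can keep a third of the points and have all x-coordinates and all y-coordinates distinct. Applying the two theorems in turn gives points p₁, …, p_(2k), ordered by x-coordinate, whose successive slopes are strictly monotone and all have the same sign.

The line through p_(2i−1) and p_(2i) meets the line through p_(2i+1) and p_(2i+2) at an x-coordinate between those of p_(2i) and p_(2i+1). Following these k lines from p₁ to p_(2k) gives a chain with k links that covers the points. It is monotone in both coordinates, so it stays in their bounding box. □

**Theorem 6.2** *Fix ε > 0 and either model, and let P be in general position for that model.*

*(a) For every λ ≥ 0 given as input, we can find in polynomial time a tour whose cost is at most 1+ε times the optimum.*

*(b) Given L and B such that P has a tour of length at most L with at most B bends, we can find in polynomial time a tour of length at most (1+ε)L with at most (1+ε)B bends.*

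*Proof.* Consider a cell with m points, and treat each subsquare separately. While the subsquare has at least F(k) uncovered points, search among any F(k) of them for the chain of Lemma 6.1, and remove the 2k points that it was built to cover. Cover each remaining point by a link of length zero.

Join all these chains into one chain inside the subsquare, using at most three links per junction. Over the whole cell we obtain at most k⁴ chains, and their number of links is

b′ ≤ m/t + 3m/(2k) + 4k⁴·F(k).

Any b links that cover the points satisfy m ≤ tb ≤ 2b. Hence b′ ≤ b + 3b/k + 4k⁴·F(k).

Every link lies in a subsquare, so the total length is at most √2·b′/k. This is O(b/k) plus a function of k. We therefore have a budget guarantee 1, and hence also a cost guarantee (1, 1). Both parts now follow from Theorem 3.9. □
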